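# What incomplete searches reveal about causally near-optimal treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

A search for an effective treatment may end once it is unlikely that an untried option is much better. Håkansson et al. (2020) identify this probability from observational data in which subjects go on to try every treatment. We remove that requirement. Without unmeasured confounding, we give a necessary and sufficient condition for identification under any behavior policy. We then allow both short searches and confounding, and determine the worst-case width of the identified set up to a factor polylogarithmic in its inverse. The result is uniform in the number of treatments, the search length and the strength of confounding. The two sources of error can amplify each other exponentially if and only if searches cover less than a fraction $0.640\ldots$ of the untried treatments.

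## 1 Introduction

Patients who do not respond to one drug are usually moved to another, and at some point a clinician must decide that further trials are not worthwhile. Håkansson et al. (2020) base this decision on the probability $\rho(h)$ that, after history $h$, an untried treatment is significantly better than the best one found. Their main result, Theorem 1, identifies $\rho(h)$ under consistency, stationarity, ignorability and positivity. Their Theorem 2 bounds it under confounding of strength $\alpha$.

Both results need records of subjects who continue from $h$ through all remaining treatments. Such records are rare. In the antibiotics cohort of the same paper, none of the 1362 patients received all six drugs.

We study what can be learned when this positivity assumption fails. First, we replace it by the weakest possible condition for exact identification (Theorem 1). Second, we treat data in which only $m$ of the $N$ remaining treatments are tried, and the choice of treatments is confounded. We give an interval for $\rho(h)$, an explicit bound on its width, and a nearly matching lower bound for every method (Theorem 2). The identification formula, sensitivity bound and union bound of Håkansson et al. follow as boundary cases. Finally, we use the interval to learn search policies with guarantees.

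## 2 Related work

The identification result of Håkansson et al. is an instance of the g-formula (Robins, 1986). In feature acquisition, von Kleist et al. (2023) weaken complete-case positivity to positivity for the features that a target policy reads. This does not help here, since $\rho(h)$ involves every outcome. Bounding probabilities by linear programming goes back to Hailperin (1965) and, in causal inference, Balke and Pearl (1997). Reducing such programs to counts follows Prékopa (1988). Our Theorem 1 applies the classical span criterion for estimability to adaptive searches, and gives a test that avoids enumerating outcome vectors.

Without confounding, bounding $\rho(h)$ from short searches is the approximate inclusion–exclusion problem of Linial and Nisan (1990). Its error is $\exp(-\Theta(m^2/N))$ for $\sqrt N\le m<N$ (Kahn et al., 1996; Buhrman et al., 1999). Erdélyi (2014) gives explicit constants, and Foster and Krasikov (2000) treat a least-squares version using discrete orthogonal polynomials. Recent work considers adaptive queries (Gao and Gao, 2026) and binomial mixtures (Singh and Singh, 2026).

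With confounding, the marginals are known only approximately. The closest results are the trade-offs between degree, weight and error of Bogdanov et al. (2019) and Huang and Viola (2022), which leave constant factors in the exponent. Theorem 2 determines the exponent itself in our model, jointly in all three parameters. Polyanskiy et al. (2017) find the exact exponent when coordinates are erased independently. In their model, complete records have positive probability and the target is identified. We recover their exponent in one limit and find a second threshold.

Expanding hypergeometric sampling in Hahn polynomials is a known technique. In particular, Williamson (2026) truncates such expansions to compare marginals of approximately indistinguishable distributions, and our upper bound uses the same idea. Our lower bound damps an extremal signed measure, as Polyanskiy et al. do. We use a polynomial damping factor whose cost is controlled uniformly in $m$ and $N$.

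## 3 Learning when to stop from incomplete searches

There are $k$ treatments with outcomes in a finite set $\mathcal Y\subset\mathbb R$. All statements are conditional on a fixed value of the baseline covariates. A history $H_s$ lists the first $s$ treatments and outcomes $(A_1,Y_1),\dots,(A_s,Y_s)$. The next action is an untried treatment or STOP. We write $p$ for the observational distribution, which we take as known.

Fix a nonempty history $h$ with $N\ge1$ untried treatments and a slack $\epsilon\ge0$. Let $\nu$ be the best outcome in $h$ plus $\epsilon$. We assume $\nu<\max\mathcal Y$, since otherwise no improvement is possible. The stopping criterion is

$$\rho(h)=\Pr[J\ge1\mid H_{|h|}=h],\qquad J=\#\{a\notin h:Y(a)>\nu\}.$$

A policy is *feasible at level $\delta$* if, when deployed, it stops only at histories with $\rho(h)\le\delta$. The aim is a feasible policy with a small expected number of trials $\mathbb E[T]$.

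## 4 Causal identification of the stopping criterion

**Identifying assumptions.** We always assume the first two conditions below. The third is used in Section 4.1 and relaxed in Section 4.2.

1. **Consistency:** $Y_s=Y_s(A_s)$.
2. **Stationarity:** $Y_s(a)=Y(a)$ for all $s$.
3. **Ignorability:** $A_{s+1}$ is independent of $\mathbf Y=(Y(1),\dots,Y(k))$ given $H_s$.

**Remark 1 (Relation to the original assumptions).** We state ignorability for the whole vector $\mathbf Y$. This is what the causal graph of Håkansson et al. implies and what their proof uses. We read their positivity assumption in the form their formula needs: along some complete sequence, each conditional probability is defined unless an earlier one vanishes.

### 4.1 Exact identification without positivity

Let $P$ be the law of $\mathbf Y$. For a history $g$, let $[g]\subseteq\mathcal Y^k$ be the set of outcome vectors that agree with it. The family $\mathcal C$ of *cells* consists of $\mathcal Y^k$ and all sets $[g,(a,y)]$, where $y\in\mathcal Y$ and $g$ followed by treatment $a$ has positive probability. A law on $\mathcal Y^k$ is *compatible* if it generates $p$ under some ignorable behavior policy.

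**Lemma 1.** *Under Assumptions 1–3, the law of $\mathbf Y$ given history $g$ is $P(\cdot\mid[g])$. For every cell $C$, $P(C)$ is the product of the observed probabilities $p(y_i\mid g_{i-1},a_i)$ along the history defining $C$. A law is compatible if and only if it agrees with $P$ on $\mathcal C$.*

Let $F=\{\omega\in[h]:\omega_a\le\nu\text{ for all }a\notin h\}$, so that $\rho(h)=1-P(F)/P([h])$. Let $\Omega$ be the union of the supports of all compatible laws.

**Theorem 1.** *Let Assumptions 1–3 hold, and let some reordering of $h$ have positive probability.*

*(a) $\rho(h)$ is identified if and only if there are real numbers $c_C$ with $\mathbf 1_F=\sum_{C\in\mathcal C}c_C\mathbf 1_C$ on $\Omega$. In that case,*

$$\rho(h)=1-\frac{\sum_C c_CP(C)}{P([h])}.\tag{1}$$

*(b) Let $G_{CC'}=|C\cap C'|$ and $v_C=|C\cap F|$, and let $c$ be any solution of the consistent system $Gc=v$. If $v^\top c=|F|$, then (1) holds. If $P$ has full support, this equality is also necessary for identification. The test takes time polynomial in $k$, $|\mathcal Y|$ and $|\mathcal C|$.*

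*(c) If $P$ has full support and no search includes all $k$ treatments, then $\rho(h)$ is not identified.*

Lemma 1 and Theorem 1 are proven in Appendix A.1. Under the original positivity assumption, $F$ is a disjoint union of cells on $\Omega$. Taking their coefficients equal to one gives Theorem 1 of Håkansson et al. Negative coefficients give strictly more.

**Example 1.** Let $k=3$, $\mathcal Y=\{0,1\}$ and $\epsilon=0$, and let $P$ have full support. Suppose that every pair of treatments is tried whatever the first outcome, but that a third is given only after two successes. No subject who starts with a failure completes the search, and nobody is seen to fail three times. Nevertheless, $\Pr[Y(a)=1\text{ for all }a\in S]$ is known for every set $S$. Inclusion–exclusion then identifies $P$, and hence every $\rho(h)$.

### 4.2 Accounting for short searches and unobserved confounders

By Theorem 1(c), short searches generally yield only bounds. Suppose that $h$ has positive probability, and fix $1\le m\le N$ and $\alpha\ge1$. Write $g_0=h,g_1,g_2,\dots$ for successive continuations of $h$. Call a sequence $\bar a$ of distinct untried treatments *supported* if each $a_i$ has positive probability after every positive-probability history $g_{i-1}$ along $\bar a$.

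4. **$m$-step positivity:** Every set of $m$ untried treatments is contained in a supported sequence.
5. **Bounded confounding:** There is an unobserved $U$ such that, given $(H_s,U,\mathbf Y)$, actions are drawn from a kernel $b(a\mid H_s,U)$. For all $u$, and every continuation $g_{r-1}$ and treatment $a_r$ of positive joint probability,

$$\frac1\alpha\le\prod_{i=1}^r\frac{b(a_i\mid g_{i-1},u)}{p(a_i\mid g_{i-1})}\le\alpha.$$

The original positivity assumption implies Assumption 4 for every $m$. Ignorability implies Assumption 5 with $\alpha=1$.

For a supported sequence, let $\hat p_{\bar a}(\bar y)=\prod_ip(y_i\mid g_{i-1},a_i)$, taken to be zero once a factor vanishes. For each set $S$ of $m$ untried treatments, choose a supported sequence containing it. Let $q(i)$ be the average over $S$ of the $\hat p$-probability that exactly $i$ members of $S$ exceed $\nu$. For $0\le K\le N$, define the hypergeometric matrix

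$$M_K(i,j)=\binom ji\binom{N-j}{K-i}\Big/\binom NK,\qquad 0\le i\le K,\quad 0\le j\le N.$$

**Lemma 2.** *Under Assumptions 1, 2 and 5, $\hat p_{\bar a}(\bar y)$ is within a factor $\alpha$ of $\Pr[Y(\bar a)=\bar y\mid h]$ for every supported $\bar a$. If Assumption 4 also holds, the law $\mu$ of $J$ given $h$ satisfies, entrywise,*

$$q/\alpha\le M_m\mu\le\alpha q.\tag{2}$$

Let $\underline\rho$ and $\overline\rho$ be the minimum and maximum of $1-\mu(0)$ over probability vectors satisfying (2). These are linear programs in $N+1$ variables.

Let $W(N,m,\alpha)$ be the supremum of $|\rho(h)-\rho'(h)|$ over pairs of models that satisfy Assumptions 1, 2, 4 and 5 and generate the same observational distribution. No valid interval can have a smaller worst-case width. Put $\gamma=1-1/\alpha$ and

$$R_K(t)=\binom{2K}{K+t}\Big/\binom{2K}{K},\qquad
\Psi=\max_{0\le t\le N}\min\left\{\sqrt{R_N(t)},\ \frac{\gamma R_N(t)}{\sqrt{R_m(t)}}\right\}.\tag{3}$$

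The second entry of the minimum is $+\infty$ when $t>m$. Let $L=1+2\ln(1/\Psi)$. We have $\Psi=0$ only when $m=N$ and $\alpha=1$, and the bounds below are then read as zero. The following is our main result.

**Theorem 2.** *Let $1\le m\le N$ and $\alpha\ge1$.*

*(a) Under Assumptions 1, 2, 4 and 5,*

$$\underline\rho\le\rho(h)\le\overline\rho\qquad\text{and}\qquad\overline\rho-\underline\rho\le9\,\Psi\sqrt L\;\overline\rho .$$

*(b) The worst-case width of the identified set satisfies*

$$10^{-5}\,\Psi/L\le W(N,m,\alpha)\le9\,\Psi\sqrt L.$$

*In particular, $\ln W/\ln\Psi\to1$ as $\Psi\downarrow0$, uniformly in $N$, $m$ and $\alpha$.*

Proofs are given in Appendices A.2–A.5.

**Remark 2 (Boundary cases).** For $m=N$ and $\alpha=1$, the interval is the single point given by the formula of Håkansson et al. For $m=1$ and $\alpha=1$, we get $\overline\rho\le Nq(1)$, which is their union bound. For $m=N$, we get $\overline\rho\le\alpha(1-q(0))$.

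Their sensitivity analysis treats the whole future sequence as ignorable given $U$ and bounds its propensity. In that model, Bayes' rule gives (2) with $\hat p_{\bar a}(\bar y)=p(\bar y\mid h,\bar a)$, and the last inequality above is their Theorem 2. Part (a) uses only (2), so it applies to both models.

With complete searches, confounding causes ambiguity of order $\gamma$. Without confounding, short searches cause ambiguity $W(N,m,1)$. The next result shows when the combination is worse than the sum. Let

$$\varphi(x)=(1+x)\ln(1+x)+(1-x)\ln(1-x),$$

and let $c^*=0.640\ldots$ be the positive solution of $\varphi(c)=c\ln2$.

**Corollary 1.** *In (b) and (c), fix $c\in(0,1)$, set $m=\lfloor cN\rfloor$ and let $N\to\infty$.*

*(a) If $m\ge3N/4$, then $\gamma\le W(N,m,\alpha)\le26\gamma+3e^{-N/4}$.*

*(b) For fixed $\alpha>1$, $\Psi\to\gamma^{\min\{1,\,c/(1-c)\}}$.*

*(c) The amplification factor*

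$$\sup_{\alpha\ge1}\frac{W(N,m,\alpha)}{\gamma+W(N,m,1)}$$

*is $e^{o(N)}$ if $c\ge c^*$, and grows exponentially in $N$ if $c<c^*$.*

See Appendix A.6 for a proof. The exponent in (b), with its threshold at $1/2$, corresponds to that of Polyanskiy et al. (2017). The second threshold $c^*$ arises from the cap on search length and appears when $\gamma$ is exponentially small.

## 5 Policy optimization

Fix $1\le d<D\le k$. Suppose that every untried treatment has positive probability after every possible history shorter than $D$. Suppose also that Assumption 5 holds from the empty history with parameter $\alpha_0$.

At a history of length $s\le d$, compute $\overline\rho$ with $(N,m,\alpha)=(k-s,D-s,\alpha_0^2)$. Let $\eta$ be the largest value of $9\Psi\sqrt L$ over $1\le s\le d$. Let $\Pi_d$ be the policies that make between $1$ and $d$ trials. Run the dynamic program of Håkansson et al. over $\Pi_d$, using the observed transition probabilities and permitting STOP only when $\overline\rho\le\delta$.

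**Corollary 2.** *If $\eta<1$ and some $\pi\in\Pi_d$ is feasible at level $(1-\eta)\delta$, the program returns a policy $\hat\pi$ that is feasible at level $\delta$ and satisfies $\mathbb E_{\hat\pi}[T]\le\alpha_0^2\,\mathbb E_\pi[T]$.*

*Proof.* By Lemma 2 at the empty history, the $\hat p$-probability of each history $g$ of length at most $D$ is within a factor $\alpha_0$ of $P([g])$. Under a deployed policy, $\mathbf Y$ has law $P(\cdot\mid[h])$ given $h$. Taking ratios gives (2) for this law with $\alpha=\alpha_0^2$.

Theorem 2(a) now gives $(1-\eta)\overline\rho\le\rho(h)\le\overline\rho$. Every permitted policy is therefore feasible, and $\pi$ is permitted. The program minimizes an expected length that is within a factor $\alpha_0$ of the true one for every policy. ∎

## 6 Conclusion

We have characterized when the near-optimality criterion is identified, and found the exact exponent of its worst-case ambiguity when positivity and ignorability fail together. A factor of order $L^{3/2}$ remains between our bounds, and we have not optimized the constants. The interval is nearly optimal in the worst case, but a particular distribution may allow a narrower one. Sampling error is not included in our results.

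## Broader impact

A stopping rule learned from short records can claim more certainty than the data support, and so deny a patient a better treatment. Our bounds quantify this risk. Stationarity and the value of $\alpha$ still require clinical justification.

## A Proofs of theorems

Norms and inner products use counting measure, and $\|\cdot\|$ is the Euclidean norm.

### A.1 Proof of Lemma 1 and Theorem 1 (Exact identification)

*Lemma 1.* For a history $g$ of length $s$ and positive probability, Assumptions 1–3 give

$$\Pr[H_s=g,\mathbf Y=\omega]=P(\omega)\,\mathbf 1_{[g]}(\omega)\prod_{i\le s}p(a_i\mid g_{i-1}),$$

where $g_i$ is the prefix of length $i$. This proves the first claim. It also gives $p(y\mid g,a)=P([g,(a,y)])/P([g])$ whenever $(g,a)$ has positive probability. These ratios telescope, which proves the second claim and shows that compatible laws agree on $\mathcal C$.

Conversely, let $P'$ agree with $P$ on $\mathcal C$. Run the observed policy under $P'$, stopping at histories where it is undefined. By the display and induction on length, every history has the same probability as under $P$. ∎

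*Theorem 1(a).* The set $[h]$ is a cell of positive probability, so $\rho(h)$ is identified exactly when $P(F)$ is. If the representation exists, integrating it under any compatible law gives (1).

Otherwise, let $z\ne0$ be the residual of the orthogonal projection of $\mathbf 1_F$ onto the span of the cell indicators in $\mathbb R^\Omega$. Compatible laws form a convex set, so one of them, $P^*$, has support $\Omega$. For small $\theta>0$, $P^*+\theta z$ is nonnegative and agrees with $P^*$ on all cells, including $\mathcal Y^k$. It is thus a compatible law, and it changes the probability of $F$ by $\theta\|z\|^2>0$.

*(b)* The system $Gc=v$ consists of the normal equations for the same projection in $\mathbb R^{\mathcal Y^k}$. The squared residual is $|F|-v^\top c$. Both claims follow from (a), since full support gives $\Omega=\mathcal Y^k$. All sets involved are Cartesian products, so each intersection size is a product of $k$ integers of size at most $|\mathcal Y|$. Exact Gaussian elimination takes polynomial time.

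*(c)* For $a\in h$, let $y_a$ be its outcome in $h$ and take $y'_a\ne y_a$. For $a\notin h$, take $y_a\le\nu<y'_a$. Define

$$z(\omega)=\prod_{a=1}^k\big(\mathbf 1[\omega_a=y_a]-\mathbf 1[\omega_a=y'_a]\big).$$

Every cell leaves some coordinate free, so $z$ is orthogonal to its indicator. But $\langle z,\mathbf 1_F\rangle=1$, so the condition in (a) fails. ∎

### A.2 Proof of Lemma 2 (Observable constraints)

We use induction on the length $r$ of a prefix of $\bar a$. If the product for the first $r-1$ outcomes vanishes, so does their true probability, and both quantities vanish at length $r$.

Otherwise, $(g_{r-1},a_r)$ has positive probability. Computing the probability of $g_r$ given $h$ in two ways gives

$$\prod_{i\le r}p(a_i\mid g_{i-1})\,p(y_i\mid g_{i-1},a_i)
=\mathbb E\Big[\prod_{i\le r}\mathbf 1[Y(a_i)=y_i]\,b(a_i\mid g_{i-1},U)\ \Big|\ h\Big].$$

Divide by $\prod_i p(a_i\mid g_{i-1})$ and apply Assumption 5. This proves the first claim.

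A uniform set of $m$ untried treatments contains exactly $i$ improvements with probability $(M_m\mu)(i)$. Summing the first claim over outcomes and averaging over sets gives (2). ∎

### A.3 Hahn polynomials

For $0\le d\le K$, define

$$Q_d^K(x)=\sum_{l=0}^d(-1)^l\binom dl\binom{d+l}l\frac{\binom xl}{\binom Kl},\qquad
w_d^K=\frac{2d+1}{K+d+1}R_K(d)=R_K(d)-R_K(d+1).$$

These are the Hahn polynomials with parameters $(0,0)$. They have degree $d$ and satisfy $Q_d^K(0)=1$. They form an orthogonal basis on $\{0,\dots,K\}$, with $\|Q_d^K\|^2=1/w_d^K$ (Koekoek et al., 2010, §9.5).

Counting subsets gives $\sum_iM_K(i,j)\binom il/\binom Kl=\binom jl/\binom Nl$. Hence

$$M_K^\top Q_d^K=Q_d^N\qquad(d\le K\le N).\tag{4}$$

Taking inner products with the basis shows that $M_K(w_d^NQ_d^N)$ equals $w_d^KQ_d^K$ for $d\le K$, and zero for $d>K$. The case $d=0$ says that $M_K$ maps the uniform law to the uniform law.

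Let $r^{K,t}=\sum_{d=t}^Kw_d^KQ_d^K$, which is zero for $t>K$. Then $r^{K,0}=\mathbf 1_{\{0\}}$, the vector $r^{K,t}$ is orthogonal to all polynomials of degree below $t$, and

$$r^{K,t}(0)=\|r^{K,t}\|^2=R_K(t),\qquad M_Kr^{N,t}=r^{K,t}.\tag{5}$$

We also use the product formula

$$R_K(t)=\prod_{i=0}^{t-1}\frac{(1-z_i)_+}{1+z_i},\qquad z_i=\frac{2i+1}{2K+1}.\tag{6}$$

Each factor is at most $e^{-2z_i}$. For $t\le K$, the midpoint rule for the convex function $\varphi'(z)=\ln\frac{1+z}{1-z}$ gives $-\ln R_K(t)\le(K+\frac12)\,\varphi\big(t/(K+\frac12)\big)$. Moreover, $\varphi(x)=\sum_{l\ge1}x^{2l}/(l(2l-1))\le x^2\ln4$ on $[0,1]$. Therefore

$$4^{-t^2/(K+1/2)}\le R_K(t)\le e^{-t^2/(K+1/2)}\qquad(0\le t\le K).\tag{7}$$

### A.4 Proof of Theorem 2 (Upper bounds)

The interval contains $\rho(h)$ by Lemma 2. If $\Psi=0$, then (2) says $\mu=q$ and we are done. Assume $\Psi>0$.

For $1\le t\le m+1$, put $f=\sum_{d<t}w_d^NQ_d^m$, $r=r^{N,t}$ and $u=f(0)-f$. By (4), $M_m^\top f=\mathbf 1_{\{0\}}-r$. Since $f(0)=1-r(0)$,

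$$(M_m^\top u)(j)=\mathbf 1[j\ge1]+r(j)-r(0).$$

Both $u$ and $r-r(0)$ vanish at zero. Elsewhere, they are bounded in absolute value by $\sqrt2\|f\|$ and $\sqrt2\|r\|$, respectively.

Let $\mu$ and $\mu'$ attain $\overline\rho$ and $\underline\rho$. By (2), and since $1-\alpha^{-2}\le2\gamma$, we have $|M_m(\mu-\mu')|\le2\gamma M_m(\mu+\mu')$. Each of $\mu,\mu',M_m\mu,M_m\mu'$ has mass at most $\overline\rho$ away from zero. Integrating the display against $\mu-\mu'$ gives

$$\overline\rho-\underline\rho\le2\sqrt2\Big(\sqrt{R_N(t)}+2\gamma\|f\|\Big)\overline\rho .\tag{8}$$

By orthogonality and $m\le N$,

$$\|f\|^2=\sum_{d<t}\frac{(w_d^N)^2}{w_d^m}\le\sum_{d<t}\frac{2d+1}{N+d+1}\cdot\frac{R_N(d)^2}{R_m(d)}.\tag{9}$$

Choose the least $t$ with $R_N(t)\le\Psi^2$. By (3), $1\le t\le m+1$. For $d<t$, the first entry of the minimum in (3) exceeds $\Psi$, so $\gamma^2R_N(d)^2/R_m(d)\le\Psi^2$. Also,

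$$\sum_{d<t}\frac{2d+1}{N+d+1}=\sum_{d<t}\Big(1-\frac{R_N(d+1)}{R_N(d)}\Big)\le1+\ln\frac1{R_N(t-1)}\le L.$$

Here we bounded the last term by $1$ and the others using $1-x\le\ln(1/x)$. Thus $\gamma\|f\|\le\Psi\sqrt L$, and (8) is at most $6\sqrt2\,\Psi\sqrt L\,\overline\rho$. This proves (a).

Two models with the same observational distribution give the same interval. This proves the upper bound in (b). ∎

### A.5 Proof of Theorem 2 (Lower bound)

Call probability vectors $\mu,\mu'$ on $\{0,\dots,N\}$ *confusable* if $|M_m(\mu-\mu')|\le\gamma M_m(\mu+\mu')$ entrywise.

**Step 1: A confusable pair gives $W\ge\mu(0)-\mu'(0)$.**

Let $q=M_m(\mu+\mu')/2$. Both $M_m\mu$ and $M_m\mu'$ lie between $(1-\gamma)q$ and $(1+\gamma)q$, and hence between $q/\alpha$ and $\alpha q$.

We build a model from $\mu$ in which every subject starts with history $h$. Draw $J\sim\mu$. Give a uniformly random set of $J$ untried treatments a fixed outcome above $\nu$, and the others a fixed outcome at most $\nu$. Let $U=\mathbf Y$, ranging over its support.

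Given $U$, follow each ordered sequence $\bar a$ of $m$ untried treatments with probability $\theta q(i)/(M_m\mu)(i)$, where $i$ is the number of improvements in $\bar a$, and then stop. With the remaining probability, stop at $h$. These probabilities are valid for $\theta=(N-m)!/(\alpha N!)$.

A given sequence and outcome pattern with $i$ improvements is observed with probability $\theta q(i)/\binom mi$. The model built from $\mu'$ therefore has the same observational distribution. In that distribution, every sequence has probability $\theta$, and the propensities do not depend on outcomes. This gives Assumption 4.

Given $U$, the probability of each sequence is within a factor $\alpha$ of $\theta$. Summing over completions gives the corresponding bound for each prefix, which is Assumption 5.

As a first application, let $\mu$ put masses $(1+\gamma)/2$ and $(1-\gamma)/2$ at $0$ and $N$, and let $\mu'$ swap them. This gives

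$$W\ge\gamma.\tag{10}$$

**Step 2: A family of confusable pairs.**

Take integers $0\le n\le\beta\le N$ and $2n<\tau\le N$. Put $K=\min\{N,m+2\beta\}$ and $\kappa=1-R_N(n+1)$. We show that

$$W\ge\kappa\min\left\{\sqrt{R_N(\tau)},\ \frac{\gamma R_\beta(n)R_N(\tau)}{2\sqrt{R_K(\tau)}}\right\},\tag{11}$$

where the second entry is $+\infty$ if $\tau>K$. We may assume $\gamma>0$ or $\tau>K$, since otherwise (11) is trivial.

Define

$$\xi=\frac1\kappa\sum_{d\le n}w_d^NQ_d^\beta,\qquad\psi=M_\beta^\top\xi,\qquad\chi=M_\beta^\top|\xi|,\qquad\Delta=\psi^2\,r^{N,\tau},$$

where products are pointwise. By (4), $\psi$ has degree $n$, $\psi(0)=1$ and $\|\psi\|^2=1/\kappa$. Since $2n<\tau$, orthogonality and (5) give

$$\sum_j\Delta(j)=0,\qquad\Delta(0)=R_N(\tau),\qquad\|\Delta\|_1\le\sqrt{R_N(\tau)}/\kappa.\tag{12}$$

To bound $M_m\Delta$, mark $j$ of $N$ items. Draw three independent uniform subsets of sizes $m,\beta,\beta$, and let $I,I',I''$ be their numbers of marked items. For $Z_i=\mathbf 1[I=i]\,\xi(I')\xi(I'')$, independence gives

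$$\mathbb E Z_i=M_m(i,j)\psi(j)^2,\qquad\mathbb E|Z_i|=M_m(i,j)\chi(j)^2.$$

Extend the union of the three subsets uniformly at random to a set $V$ of size $K$. By symmetry, $V$ is uniform. Given $V$, the law of $(I,I',I'')$ depends only on the number $l$ of marked items in $V$, and not on $j$. Write $f_i(l)$ and $f_i^+(l)$ for the conditional means of $Z_i$ and $|Z_i|$. Then $|f_i|\le f_i^+$, and the two expectations above equal $(M_K^\top f_i)(j)$ and $(M_K^\top f_i^+)(j)$.

By (5),

$$|(M_m\Delta)(i)|=|\langle r^{N,\tau},M_K^\top f_i\rangle|=|\langle r^{K,\tau},f_i\rangle|\le\sqrt{R_K(\tau)}\sum_lf_i^+(l).$$

Since $M_K$ preserves uniform laws, the last sum equals $\frac{K+1}{N+1}\sum_jM_m(i,j)\chi(j)^2$. Thus

$$|M_m\Delta|\le M_m\lambda,\qquad\text{where }\lambda=\sqrt{R_K(\tau)}\,\frac{K+1}{N+1}\,\chi^2.\tag{13}$$

Jensen's inequality and preservation of uniform laws give $\|\chi\|^2/(N+1)\le\|\xi\|^2/(\beta+1)$. Also,

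$$\|\xi\|^2=\frac1{\kappa^2}\sum_{d\le n}\frac{(w_d^N)^2}{w_d^\beta}\le\frac1\kappa\max_{d\le n}\frac{w_d^N}{w_d^\beta}\le\frac{2(\beta+1)}{\kappa(N+1)R_\beta(n)}.$$

As $K\le N$, it follows that

$$\|\lambda\|_1\le\frac{2\sqrt{R_K(\tau)}}{\kappa R_\beta(n)}.\tag{14}$$

Let $\Delta_+$ and $\Delta_-$ be the positive and negative parts of $\Delta$, and set

$$\mu=\frac{2\Delta_++\lambda/\gamma}{\sigma},\qquad\mu'=\frac{2\Delta_-+\lambda/\gamma}{\sigma},\qquad\sigma=\|\Delta\|_1+\|\lambda\|_1/\gamma.$$

The terms involving $\lambda$ are omitted if $\tau>K$. These are probability vectors by (12), and they are confusable by (13). Their difference at zero is $2R_N(\tau)/\sigma$. Step 1, (12) and (14) now give (11).

**Step 3: Choice of parameters.**

Assume $\Psi>0$, and let $t$ attain the maximum in (3). Since $R_N$ is decreasing, we may take $t\le m+1$. If $t=0$, then $\Psi=\gamma$ and (10) suffices. Otherwise, set

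$$n=\left\lfloor\frac{\sqrt{N/L}}{100}\right\rfloor,\qquad\beta=n+\left\lfloor\frac{mn}{t+n}\right\rfloor,\qquad\tau=t+13n.$$

By (7), $\kappa\ge1-e^{-1/(15000L)}\ge1/(20000L)$. We claim that these parameters are admissible and that

$$R_N(\tau)\ge0.45\,R_N(t),\qquad R_K(\tau)\le R_m(t)\,R_\beta(n)^2.\tag{15}$$

Given the claim, (11) yields $W\ge0.225\,\kappa\Psi\ge10^{-5}\Psi/L$.

If $n=0$, then $\beta=0$, $K=m$ and $\tau=t$, so the claim is immediate. Let $n\ge1$, so that $L\le N/10^4$. Since $t\ge1$ and $n(n+1)\le N$, we have $\beta\le n+Nn/(n+1)\le N$.

From $R_N(t)\ge\Psi^2$ and (7), we get $t\le\sqrt{1.5NL}$. Hence $\tau\le1.5\sqrt{NL}\le N/2$. Each of the $13n$ factors $(N-i)/(N+i+1)$ in $R_N(\tau)/R_N(t)$ is at least $e^{-4\tau/N}$. Their product is at least $e^{-52n\tau/N}\ge e^{-0.78}>0.45$. This is the first inequality in (15).

For the second, let $z_i=(2i+1)/(2m+1)$ with $i<t$. Then $z_i\le\min\{1,t/m\}$, so $(K-m)z_i\le2\beta z_i\le4n$. Equivalently,

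$$\frac{2(i+4n)+1}{2K+1}\ge z_i.$$

In (6), factor $i+4n$ of $R_K$ is therefore at most factor $i$ of $R_m$. This gives $R_K(t+4n)\le R_m(t)$.

Since $K+\frac12\le3(m+n)$, the remaining $9n$ factors of $R_K(\tau)$ have product at most $\exp\big(-6n(t+n)/(m+n)\big)$. Finally,

$$\beta\ge\max\Big\{n,\frac{mn}{t+n}\Big\}\ge\frac{n(m+n)}{2(t+n)}.$$

That product is thus at most $e^{-3n^2/\beta}$, which is at most $R_\beta(n)^2$ by (7). This proves (15). ∎

### A.6 Proof of Corollary 1 (Thresholds)

*(a)* The lower bound is (10). For $m\ge3N/4$ and $d\le m$, (7) gives $R_N(d)^2/R_m(d)\le e^{-d^2/(7(N+1/2))}$, since $2-\frac43\ln4>\frac17$.

Take $t=m+1$ in (9). For $d\ge1$, we have $2d+1\le3(d^2-(d-1)^2)$. Comparison with an integral then gives

$$\|f\|^2\le\frac{1+21(N+\frac12)}{N+1}\le21.$$

Also, $\sqrt{R_N(m+1)}\le e^{-N/4}$ by (7). Substituting both bounds in (8) proves the claim.

*(b)* For $t=O(\sqrt N)$ and $y=t^2/N$, (6) gives $R_N(t)=e^{-y+o(1)}$ and $R_m(t)=e^{-y/c+o(1)}$. By (7), terms with $t\ge B\sqrt N$ are at most $e^{-B^2/3}$. Letting $B$ grow, we obtain

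$$\Psi\to\max_{y\ge0}\min\{e^{-y/2},\ \gamma e^{-y+y/(2c)}\}.$$

For $c\ge1/2$, the maximum is $\gamma$, attained at $y=0$. For $c<1/2$, it is attained where the two entries meet, and equals $\gamma^{c/(1-c)}$.

*(c)* Since $m<N$, we have $\Psi\ge\sqrt{R_N(N)}\ge2^{-N}$. Thus $L=O(N)$, and Theorem 2 gives $W=\Psi e^{o(N)}$ uniformly in $\alpha$. By Stirling's formula, uniformly over $x=t/N$ with $t\le m$,

$$\frac1N\ln\frac{R_N(t)^2}{R_m(t)}=E(x)+o(1),\qquad E(x)=c\varphi(x/c)-2\varphi(x)=\sum_{l\ge1}\frac{c^{1-2l}-2}{l(2l-1)}x^{2l}.$$

Let $l_0$ index the first positive coefficient. All later coefficients are positive, so $E(x)/x^{2l_0}$ is increasing. Hence $E\le0$ on $[0,c]$ exactly when $E(c)=2c\ln2-2\varphi(c)\le0$. As $\varphi(c)/c$ is increasing, this is equivalent to $c\ge c^*$.

If $c\ge c^*$, then (3) gives $\Psi\le\sqrt{R_N(m+1)}+\gamma e^{o(N)}$. The first term is the value of $\Psi$ at $\alpha=1$, so the amplification factor is $e^{o(N)}$.

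If $c<c^*$, choose $x\in(0,c)$ with $E(x)>0$. Put $t=\lfloor xN\rfloor$, and choose $\alpha$ so that $\gamma=\sqrt{R_m(t)/R_N(t)}<1$. Then $\Psi\ge\sqrt{R_N(t)}$. This exceeds $\gamma$ by the factor $e^{NE(x)/2+o(N)}$, and exceeds $\sqrt{R_N(m+1)}$ by the factor $e^{N(\varphi(c)-\varphi(x))/2+o(N)}$. Both factors grow exponentially. ∎
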